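\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Div}{\mathrm{Div}}

\begin{document}
\begin{frontmatter}
\title{Prescribing $q$-additive entropies on generic distributions:
a sharp threshold given by the Mahler measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study entropies that are continuous, symmetric, expansible,
nonnegative, maximal at the uniform distribution and $q$-additive for
independent systems. Write such an entropy in additive form, with
maximum $\ln n$ on $n$ outcomes. We prove that, for $n\ge3$, it can be
prescribed on any compact set of distributions with rationally
independent log-ratios. The prescribed symmetric function need only be
continuous, take values in $(0,\ln n)$, and oscillate by less than the
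logarithmic Mahler measure of $1+y_2+\dots+y_n$. No larger constant works
for all such sets, because the axioms imply an inequality between the
entropies of certain distributions and of their escorts. As an
application, for a fixed nondegenerate spectrum at low energies, every
continuous family of decreasing distributions in a certain open set of
full measure is the MaxEnt family of a $q$-additive entropy.\\[2mm]
{\em Keywords:} Information theory; Khinchin axioms; composability;
MaxEnt principle; Mahler measure
\end{abstract}
\end{frontmatter}

\section{Introduction}

Jaynes' Maximum Entropy Principle (MaxEnt)~\cite{Jay} turns an
information measure into a statistical mechanics: once the entropy is
chosen, the equilibrium distributions follow. The choice is traditionally
settled by axioms. Khinchin's requirements of continuity, maximality,
expansibility and a chain rule leave only Shannon's entropy~\cite{Kh}.
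Deformations of the chain rule lead to the entropies of R\'enyi and of
Tsallis, Havrda and Charv\'at (THC).

Jizba and Arimitsu~\cite{JA} combined two such deformations and arrived
at a hybrid entropy whose maximizers are Lambert functions. Ili\'c and
Stankovi\'c~\cite{IS} later showed that it violates the proposed chain
rule, although it is $q$-additive for independent systems. The case made
for it in~\cite{JA} also rests on a list of properties shared with the
THC entropy, among them $q$-additivity, continuity, symmetry and
expansibility. One would like to know how much such a list determines.
This is part of the problem of finding the most general composable
entropy, as posed by Enciso and Tempesta~\cite{ET}.

The published answers use a further hypothesis and find a small family.
Smooth composable entropies of trace form are THC entropies~\cite{ET}.
Additive and subadditive ones are combinations of Shannon's and
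Hartley's~\cite{AFN}. Additive Schur-concave ones are mixtures ofR\'enyi entropies; see~\cite{MPST} and Proposition~II.4 of~\cite{RHT}.
The hybrid entropy with $q>1$ lies outside all three classes.

Here we add no hypothesis, and we ask which values can be prescribed on
generic distributions with $n\ge3$ outcomes, meaning those whose
log-ratios are rationally independent. The main issue is that
nonnegativity and maximality must hold for all numbers of outcomes at
once. We find that they permit, on compact generic sets, every continuous
symmetric assignment in $(0,\ln n)$ whose oscillation is below a constant
$m_n$. They forbid some assignments whose oscillation is just above it.
The constant is a Mahler measure. For three outcomes it equals
$0.3230\ldots$ nats, out of the range $\ln3=1.0986\ldots$

Section~2 states the axioms and the results. Section~3 studies the
factorization of partition functions, and Section~4 uses it to construct
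entropies with prescribed values. Section~5 proves the inequality that
makes $m_n$ optimal. Section~6 draws the consequences for low-energy
MaxEnt distributions, and Section~7 concludes.

\section{Composable entropies --- axioms and results}

Let $\Delta_n$ be the closed simplex of distributions
$\cP=\{p_1,\dots,p_n\}$. For $s>0$ let
$\cP^{(s)}=\{p_k^s/\sum_ip_i^s\}$ be the escort distribution. We call
$\cH$ a {\em Khinchin entropy} if it satisfies the following axioms.
\begin{enumerate}
\item $\cH$ is continuous and symmetric on every $\Delta_n$.
\item $0\le\cH\le\ln n$ on $\Delta_n$, and $\cH(1/n,\dots,1/n)=\ln n$.
\item $\cH(\cP\otimes\cP')=\cH(\cP)+\cH(\cP')$.
\item $\cH(p_1,\dots,p_n,0)=\cH(p_1,\dots,p_n)$.
\end{enumerate}
The increasing substitution $\mathcal D=(e^{(1-q)\cH}-1)/(1-q)$ turns
axiom~3 into
\[
\mathcal D(\cP\otimes\cP')=\mathcal D(\cP)+\mathcal D(\cP')
+(1-q)\mathcal D(\cP)\mathcal D(\cP'),
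\]
so all our statements transfer to $q$-additive entropies. The hybrid
entropy corresponds to $\cH=-\sum_kp_k^q\ln p_k/\sum_kp_k^q$, which is a
Khinchin entropy for $q\ge1$. For $q>1$ it is not Schur-concave, since
its $k$th partial derivative increases with $p_k$ near $0$.

If $\cH$ is a Khinchin entropy, so is $\cP\mapsto\cH(\cP^{(s)})$. Our
reference entropies will be the min-entropies of the escorts,
\begin{equation}
L_s(\cP)=\ln Z_\cP(s),\qquad
Z_\cP(z)=\sum_{p_k>0}(p_k/p_{\max})^z .
\end{equation}

Call $\cP\in\Delta_n$ {\em generic} if all $p_k>0$ and the numbers
$\ln(p_1/p_k)$, $2\le k\le n$, are linearly independent over $\QQ$.
Almost every distribution is generic. Put
\[
m_n=\frac1{(2\pi)^{n-1}}\int_{[0,2\pi]^{n-1}}
\ln\bigl|1+e^{i\theta_2}+\dots+e^{i\theta_n}\bigr|\,d\theta .
\]
For $n\ge3$ one has $0<m_n\le\frac12\ln n$. Smyth
found~\cite{Sm,Bo} that
\[
m_3=\frac{3\sqrt3}{4\pi}L(2,\chi_{-3}),\qquad
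m_4=\frac{7\zeta(3)}{2\pi^2}.
\]

\begin{thm}\label{T1}
Let $n\ge3$.

{\rm(a)} Let $K\subset\Delta_n$ be a compact set of generic
distributions. Let $\phi$ be a continuous symmetric function on
$\Delta_n$ with $0<\phi<\ln n$ on $K$ and
\[
\max_K\phi-\min_K\phi<m_n .
\]
Then some Khinchin entropy equals $\phi$ on a neighbourhood of $K$.

{\rm(b)} This is false if $m_n$ is replaced by any larger number, even
for sets $K$ of two points.
\end{thm}

In particular, after an affine rescaling, any continuous symmetric
function on $\Delta_n$, $n\ge3$, agrees with a Khinchin entropy outside a
set of arbitrarily small measure. Part (b) comes from the following
inequality.

\begin{thm}\label{T2}
For $n\ge3$ and $\varepsilon>0$ there are constants $C$ and $\Lambda$
such that every Khinchin entropy satisfies
\begin{equation}\label{hidden}
\cH(\cP^{(2)})\ \le\ m_n+\varepsilon+C\,\cH(\cP)
\end{equation}
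whenever $p_1>\dots>p_n>0$ and the numbers $\lambda_j=\ln(p_1/p_j)$ obey
$\lambda_{j+1}\ge\Lambda\lambda_j$ for $2\le j<n$.
\end{thm}

To deduce (b), take $\varepsilon$ small and a generic $\cP$ as in
Theorem~\ref{T2}. Prescribe the value $\varepsilon/(C+1)$ at $\cP$ and
$m_n+2\varepsilon$ at $\cP^{(2)}$. This violates (\ref{hidden}).

\section{Arithmetic of partition functions}

Since $Z_{\cP\otimes\cP'}=Z_\cP Z_{\cP'}$, one obtains an additive
quantity by attaching a number to each prime factor of $Z_\cP$. To make
the sum continuous we need to know how factors behave when $\cP$ moves.

For a $\QQ$-vector space $V$, let $\QQ[V]$ be the ring of finite sums
$F=\sum c_\alpha y^\alpha$ with $\alpha\in V$ and $c_\alpha\in\QQ$.
Setting $y^\alpha=e^{\alpha z}$ makes $\QQ[\RR]$ a ring of entire
functions, which contains every $Z_\cP$. All other spaces $V$ will be
finite-dimensional, and we embed them in $\RR$ when convenient. Linear
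always means $\QQ$-linear.

Let $V_F$ be the span of the differences of the exponents of $F$. Its
dimension is the {\em rank} of $F$. Newton polytopes add under
multiplication, so every divisor of $F$ lies in $\QQ[V_F]$ up to a unit
$cy^\alpha$. As a directed union of Laurent polynomial rings, $\QQ[V]$
has greatest common divisors, and its irreducible elements are prime.
Call $F$ {\em cyclotomic} if it is a unit times a product of cyclotomic
polynomials in monomials.

\begin{lem}\label{Lfac}
Every nonzero $F$ is a cyclotomic element times finitely many primes.
\end{lem}
\begin{pf}
We may assume that $F$ is irreducible in a Laurent ring and not
cyclotomic. It suffices to bound the number of its factors in $\QQ[V]$.
By Ritt's theorem~\cite{Ri}, $F$ factors over $\mathbb C$ into finitely
many irreducibles and elements of rank one. If there is no factor of rank
one, we are done. A factor of rank one in direction $\alpha$ divides the
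part of $F$ on each coset of $\QQ\alpha$. The greatest common divisor of
these parts is rational, so $F$ itself then has rank one.

In that case $F$ is a polynomial in one variable with a root $a$ that is
not a root of unity. The factors of $F(y^m)$ over $\QQ$ correspond to
those of $y^m-a$ over $\QQ(a)$. The constant term of a monic factor of
degree $d$ has Weil height $d/m$ times that of $a$. By Northcott's
theorem, $d/m$ is bounded below independently of $m$. \qed
\end{pf}

\subsection{Deformations}

Let $X(V)$ be the compact metrizable space of odd maps
$\xi:V\to[-\infty,\infty]$ such that
$\xi(\alpha+\beta)=\xi(\alpha)+\xi(\beta)$ whenever the sum is defined.
The infinite values will describe vanishing probabilities. Each $\xi$ is
linear on the subspace $V_\xi$ where it is finite.

The linear maps $V\to\RR$ are open in $X(V)$. They are also dense. Given
finitely many $\alpha$ with $\xi(\alpha)=+\infty$, no positive rational
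combination of them lies in $V_\xi$. So some linear form vanishes on
$V_\xi$ and is positive at all of them. Add a large multiple of it to a
linear extension of $\xi|_{V_\xi}$.

Call $F$ {\em admissible} if it divides a nonzero element with
nonnegative coefficients. Its {\em deformations} are
\[
F_\xi(z)=\sum_\alpha c_\alpha
\exp\Bigl(z\min_\beta\xi(\alpha-\beta)\Bigr),
\]
where $\alpha,\beta$ run over the exponents of $F$, and terms with
minimum $-\infty$ are omitted. Put $\HH=\{\mathrm{Re}\,z>0\}$. We use
three facts.

(i) $F_\xi$ depends continuously on $\xi$, locally uniformly in $\HH$.
Also $(FG)_\xi=F_\xi G_\xi$, first for linear $\xi$ and then by density.
Hence $F_\xi$ is admissible, and its largest exponent is $0$. If a linear
map $\gamma$ sends $F$ to $F'$, then $F'_\xi=F_{\xi\gamma}$.

(ii) The terms that are not omitted form an {\em initial part} $F'$ of
$F$, with exponents in one coset of $V_\xi$, and $F_\xi=F'_\xi$. Replacing
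$\xi|_{V_\xi}$ by an injective linear map shows that $F'$ is itself
isomorphic to a deformation of $F$.

(iii) A deformation of $F_\xi$ has the form $F_{\xi'}$, where $\xi'$ is
the composition of the two maps and keeps the zero and infinite values of
$\xi$. Let $\Div(F)$ be the set of divisors of deformations of $F$. It
follows that $G\in\Div(F)$ implies $\Div(G)\subset\Div(F)$.

\subsection{Common factors}

We need the following theorem of Bombieri and Zannier; see~\cite{BMZ} and
Theorem~3.1 of~\cite{ALS}. {\em For coprime Laurent polynomials $F,G$
over $\QQ$ in $k$ variables there is a finite set
$B\subset\mathbb Z^k\setminus\{0\}$ with this property: if
$a\in\mathbb Z^k$, the algebraic number $x\ne0$ is not a root of unity,
and $F,G$ vanish at $(x^{a_1},\dots,x^{a_k})$, then $a$ is orthogonal to
an element of $B$.} Its use for common factors of sparse polynomials goes
back to~\cite{FGS}.

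Call a sequence of linear maps $u_j:V\to\RR$ {\em strict} if each
$\beta\ne0$ is annihilated by only finitely many of them. Every sequence
has a subsequence that vanishes on a subspace $W$ and is strict on $V/W$.
Indeed, take $W$ maximal among the subspaces on which infinitely many
$u_j$ vanish.

\begin{lem}\label{Lgcd}
Let $F,G$ be coprime and admissible, and let $(u_j)$ be strict. For large
$j$, no common divisor of $F_{u_j}$ and $G_{u_j}$ has a zero in $\HH$.
\end{lem}
\begin{pf}
Suppose that $u$ vanishes nowhere on $B$, and that a common divisor of
$F_u$ and $G_u$ has a zero in $\HH$. Apply a linear map $u(V)\to\QQ$
close to the inclusion. The composed map still vanishes nowhere on $B$,
and by Hurwitz's theorem the common divisor still has a zero $z\in\HH$.
For a common denominator $m$, the number $x=e^{z/m}$ is algebraic with
$|x|>1$. This contradicts the theorem. \qed
\end{pf}

Now let $f$ be an admissible prime and $V=V_f$. Let $\Gamma$ be the group
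of automorphisms of $V$ that preserve $f$ up to a unit. It is finite,
because it permutes the differences of the exponents. For a finite set
$B\subset V\setminus\{0\}$, let $Y_B$ be the closed set of $\xi\in X(V)$
that take an infinite value or vanish somewhere on $B$.

\begin{lem}\label{Lpriv}
Let $g$ be admissible with $f\notin\Div(g)$. There is a finite
$\Gamma$-invariant $B$ with the following property. If $u\notin Y_B$ and
a prime $\pi\mid f_u$ has a zero in $\HH$, then $\pi\notin\Div(g)$, and
$\pi\mid f_\xi$ only for $\xi\in u\Gamma$.
\end{lem}
\begin{pf}
Otherwise there are a strict sequence $u_j$, an element $h\in\{f,g\}$ and
points $\xi_j$ such that $f_{u_j}$ and $h_{\xi_j}$ share a prime with a
zero in $\HH$. Moreover $\xi_j\notin u_j\Gamma$ if $h=f$. Pass to a
subsequence on which the initial part $h'$ of $h$ is constant. Then
$\xi_j$ is linear on $V'=V_{h'}$. Pass to a further subsequence on which
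$(u_j,\xi_j)$ is strict on a quotient $\bar V$ of $V\oplus V'$.

Since $(u_j)$ is strict, $V$ injects into $\bar V$. So the image of $f$
is prime, and by Lemma~\ref{Lgcd} it divides the image of $h'$.
Projecting $\bar V$ onto $V$ gives $f\in\Div(h)$, whence $h=f$.
Comparison of ranks shows that $h'=f$ and that $V'$ maps isomorphically
onto the image of $V$. The two images of $f$ are therefore primes that
differ by a unit. The resulting isomorphism $\gamma:V'\to V$ lies in
$\Gamma$, and $\xi_j=u_j\gamma$. This is a contradiction. \qed
\end{pf}

\section{Entropies with prescribed values}

Fix a continuous function $\chi\ge0$ with compact support in $\HH$. For
admissible $F\in\QQ[\RR]$ put
\[
N(F)=\sum_{F(z)=0}\chi(z),
\]
counting multiplicities, and write $N(\cP)=N(Z_\cP)$. Then $N$ is
additive on products, and $N(F_\xi)$ is continuous in $\xi$ by Hurwitz's
theorem. It vanishes on all deformations of admissible cyclotomic
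elements.

A {\em weight} is a function $w$ on admissible elements with
$w(FG)=w(F)+w(G)$ and $0\le w\le N$. By Lemma~\ref{Lfac}, it amounts to a
free choice of $w(\pi)\in[0,N(\pi)]$ for each prime $\pi$ up to units. We
call $w$ {\em regular for $f$} if $w(G_\xi)$ is continuous in $\xi$ for
every $G\in\Div(f)$.

\begin{lem}\label{Lext}
Let $f,g$ be admissible and let $w$ be regular for $g$. Some weight that
is regular for $f$ agrees with $w$ on $\Div(g)$.
\end{lem}
\begin{pf}
We use induction on the rank of $f$. Agreement on $\Div(g)$ preserves
regularity for $g$, and regularity for a product means regularity for
each factor. So finitely many elements can be treated in turn, each being
multiplied into $g$ afterwards. Cyclotomic elements, which include those
of rank zero, need no treatment.

We may thus assume that $f$ is prime and $f\notin\Div(g)$. Take $B$ from
Lemma~\ref{Lpriv}, and put $X=X(V)$ and $Y=Y_B$. Every $f_\xi$ with
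$\xi\in Y$ is a deformation of a proper initial part of $f$, or of $f$
modulo some $\beta\in B$. These finitely many elements have lower rank.
By induction we may assume that $w$ is regular for all of them.

Let $I$ be the countable set of pairs $(W,G)$, where $W\subset V$ is a
subspace and $G$ divides the image $f^W$ of $f$ in $\QQ[V/W]$. Let
$X_W=X(V/W)$ be the closed set of $\xi\in X$ that vanish on $W$.

{\em Step 1: $w(G_\xi)$ is continuous on $X_W\cap Y$.} Let $\xi_j\to\xi$
in this set. Along a subsequence, either all $\xi_j$ vanish at the same
$\beta\in B$, or all take infinite values and give the same initial part
of $G$. Let $G'$ be $G$ modulo $\beta$ in the first case, and the initial
part in the second. Then $G_{\xi_j}=G'_{\xi_j}$, and by continuity
$G_\xi=G'_\xi$. Also $G'$ is isomorphic to $G_{\xi'}$ for some
$\xi'\in X_W\cap Y$, so $G'\in\Div(f_{\xi'})$. Regularity gives
$w(G_{\xi_j})\to w(G_\xi)$.

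{\em Step 2: a continuous selection.} Put $M=\max_\xi N(f_\xi)$. For
$\xi\in X$, let $\Psi(\xi)$ be the set of $t\in[0,M]^I$ for which some
weight $v$ satisfies
\[
t_{W,G}=v(G_\xi)\quad\mbox{whenever }\xi\in X_W .
\]
For $\xi\in Y$ we require $v=w$. Each $\Psi(\xi)$ is nonempty, compact
and convex.

We claim that $\Psi$ is lower semicontinuous. Let $\xi_j\to\xi$, and let
$t\in\Psi(\xi)$ come from $v$. We must find $t_j\in\Psi(\xi_j)$ tending
to $t$ along a subsequence. We set every unconstrained coordinate of
$t_j$ equal to that of $t$. If all $\xi_j\in Y$, Step~1 gives the claim.

Otherwise we may assume that the $\xi_j$ lie outside $Y$ and are strict
on some $V/W$. Then $\xi\in X_W$. Let $G_1,\dots,G_l$ be the distinct
primes of $f^W$, and choose $\vartheta_i\in[0,1]$ with
$v((G_i)_\xi)=\vartheta_iN((G_i)_\xi)$. By Lemma~\ref{Lgcd}, for large
$j$ there is a weight $v_j$ that equals $\vartheta_iN$ on the divisors of
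$(G_i)_{\xi_j}$, for all $i$ at once. Continuity of $N$ gives
$v_j(G_{\xi_j})\to v(G_\xi)$ for every $(W',G)\in I$ with $W'\subset W$.
Every other coordinate is eventually unconstrained. This proves the
claim.

Michael's theorem~\cite{Mi} says that a lower semicontinuous map from a
paracompact space to the nonempty closed convex subsets of a Banach space
has a continuous selection. It applies, because $[0,M]^I$ embeds affinely
in $\ell^2$. We obtain weights $w_\xi$, equal to $w$ for $\xi\in Y$, such
that $w_\xi(G_\xi)$ is continuous on $X_W$ for each $(W,G)\in I$.

{\em Step 3: gluing.} If a prime $\pi$ with $N(\pi)>0$ divides $f_u$ for
some $u\notin Y$, put
\[
w'(\pi)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}w_{u\gamma}(\pi).
\]
On all other primes put $w'=w$. By Lemma~\ref{Lpriv} this is well
defined. It changes nothing on $\Div(g)$, or on $\Div(f_\xi)$ for
$\xi\in Y$. Since $\Gamma$ permutes $I$, the function $w'(G_\xi)$ is an
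average of continuous functions on $X_W$. Finally, a divisor of $f_u$
with $u\notin Y$ is isomorphic to some $G$ with $(\ker u,G)\in I$. Hence
$w'$ is regular for $f$. \qed
\end{pf}

Let $P_n=1+y_2+\dots+y_n$ in independent variables. For $n\ge3$ it is
prime, since Fermat hypersurfaces are irreducible. Its deformations are
the functions $Z_\cP$ with $\cP\in\Delta_n$, and normalizing its $n$ terms
at $z=1$ gives a continuous surjection $\xi\mapsto\cP(\xi)$. Apply
Lemma~\ref{Lpriv} with $f=P_n$ and $g=1$, and let $U_n$ be the set of
$\cP(u)$ with $u\notin Y_B$. This set is open and symmetric, and it
contains every generic distribution.

\begin{prop}\label{Pext}
Let $n\ge3$. Let $\psi$ be continuous and symmetric on $\Delta_n$, with
compact support in $U_n$ and $0\le\psi\le N$. There is a function $h$
that satisfies axioms 1, 3 and 4, obeys $0\le h\le N$ on every simplex,
and equals $\psi$ on $\Delta_n$.
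\end{prop}
\begin{pf}
If $\cP\in U_n$ and $\pi\mid Z_\cP$ is a prime with $N(\pi)>0$, put
$w(\pi)=\psi(\cP)N(\pi)/N(\cP)$. Put $w=0$ on all other primes.
Lemma~\ref{Lpriv} shows that $w$ is well defined and vanishes on
$\Div((P_n)_\xi)$ for $\xi\in Y_B$. For $(W,G)\in I$ and $\xi\in X_W$,
\[
w(G_\xi)=\psi(\cP(\xi))\,N(G_\xi)/N(\cP(\xi)),
\]
with value $0$ if the denominator vanishes. This is continuous, because
$N(G_\xi)\le N(\cP(\xi))$ and $\psi\le N$. So $w$ is regular for $P_n$.

Apply Lemma~\ref{Lext} to $(f,g)=(P_{m+1},P_m)$ for $m=n,n+1,\dots$ The
value of the weight at any $Z_\cP$ is eventually constant; call it
$h(\cP)$. It is continuous on $\Delta_m$ because $\xi\mapsto\cP(\xi)$ is
a quotient map. The other properties are immediate. \qed
\end{pf}

\subsection{Proof of Theorem~\ref{T1}(a)}

For $0<a<s$, the half-plane $\mathrm{Re}\,z>a$ has the following Green
function and Poisson kernel at the point $s$:
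\[
\mathcal G(z)=\ln\Bigl|\frac{z+s-2a}{z-s}\Bigr|,\qquad
\Pi(t)=\frac{s-a}{\pi((s-a)^2+t^2)} .
\]
The entire function $Z_\cP$ is bounded there by $Z_\cP(a)$, and it has a
nonzero limit at $+\infty$. The Poisson--Jensen formula therefore gives
\begin{equation}\label{PJ}
L_s(\cP)+\sum_{\substack{Z_\cP(z)=0\\ \mathrm{Re}\,z>a}}\mathcal G(z)
=\int\ln|Z_\cP(a+it)|\,\Pi(t)\,dt\ \le\ L_a(\cP).
\end{equation}
Suppose $\chi$ is supported in this half-plane and $\chi\le\mathcal G$.
Then $L_s+N\le L_a$. For $h$ as in Proposition~\ref{Pext} and
$0\le\mu\le1$, the function
\begin{equation}\label{H}
\cH=\mu(L_a-N)+(1-\mu)L_s+h
\end{equation}
lies between $L_s$ and $L_a$. It is thus a Khinchin entropy.

We may take $K$ symmetric. We claim that for each $\varepsilon>0$ one can
choose $a,s,\chi$ so that
\begin{equation}\label{three}
L_a>\ln n-\varepsilon,\qquad L_s<\varepsilon,\qquad N>m_n-2\varepsilon
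\qquad\mbox{on }K.
\end{equation}
The argument is the mean value computation of Jessen and
Tornehave~\cite{JT}, made uniform on $K$. Order the entries decreasingly,
put $\lambda_j=\ln(p_1/p_j)$, and let
\[
J(\cP,a,\theta)=\int_0^1\ln\Bigl|1+\sum_{j\ge2}
e^{i\theta_j-\lambda_j(a+it)}\Bigr|\,dt .
\]
This is continuous on $K\times[0,1]\times\mathbb T^{n-1}$, as one sees by
factoring out the zeros near the segment. Its mean over $\theta$ at $a=0$
is $m_n$. Fix $a>0$ so small that on $K$ the mean exceeds
$m_n-\varepsilon$ and $L_a>\ln n-\varepsilon$.

For each nonzero integer vector $k$, the number $|k\cdot\lambda|$ is
bounded below on $K$. Hence
$\int e^{-itk\cdot\lambda}\Pi(t)dt=e^{-(s-a)|k\cdot\lambda|}$ tends to $0$
uniformly as $s\to\infty$. Approximation by Fej\'er means shows that
$\int J(\cP,a,-t\lambda)\Pi(t)dt$ tends to the mean of $J$, uniformly on
$K$. The integral in (\ref{PJ}) has the same limit, because
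$\ln n-\ln|Z_\cP|\ge0$ on the line and $\Pi(t-t')/\Pi(t)\to1$ uniformly
for $0\le t'\le1$. Also $L_s\to0$ uniformly on $K$. For large $s$ the sum
in (\ref{PJ}) therefore exceeds $m_n-2\varepsilon$ on $K$. Let $\chi$
increase to $\mathcal G$. Since each $N$ is continuous, compactness gives
(\ref{three}).

By the hypothesis on $\phi$, there is $\mu\in[0,1]$ such that
\[
\mu(\ln n-m_n)<\phi<\mu\ln n+(1-\mu)m_n\qquad\mbox{on }K.
\]
For small $\varepsilon$, (\ref{three}) shows that
$\phi-\mu(L_a-N)-(1-\mu)L_s$ lies strictly between $0$ and $N$ on $K$,
and hence near $K$. Multiply it by a symmetric cutoff that equals $1$
near $K$, and apply Proposition~\ref{Pext}. Then (\ref{H}) is the
required entropy. \qed

\section{The inequality hidden in the axioms}

Fix a Khinchin entropy $\cH$ and a number $t>0$. Write $A\succeq0$ if the
polynomial $A(x)$ has nonnegative coefficients. A nonzero integer
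polynomial $A=\sum a_ix^i\succeq0$ describes the distribution with $a_i$
outcomes of probability proportional to $e^{-ti}$. We denote its entropy
by $\cH(A)$. Thus
\[
\cH(AB)=\cH(A)+\cH(B),\qquad 0\le\cH(A)\le\ln A(1).
\]
If $Q\ne0$ is an integer polynomial with $AQ,BQ\succeq0$, it follows that
$\cH(A)-\cH(B)\le\ln(A(1)Q(1))$. This says nothing new, since $Q(1)\ge1$.
The key point is that continuity of $\cH$ lets us use {\em real}
multipliers, for which $Q(1)$ can be small. Throughout, $x=re^{i\varphi}$.

\subsection{From real multipliers to integer ones}

\begin{lem}\label{Lreal}
Let $A,B\succeq0$ be integer polynomials with nonzero constant terms. Let
$Q$ be a real polynomial with $Q(0)=1$ and $AQ,BQ\succeq0$. Suppose that
for an integer $\nu\ge1$ and some $\tau>0$ the function
\[
\Theta(x)=Q(x)(1+x)^\nu(1-x)^\tau
\]
is bounded in the unit disc by $M=2^\nu Q(1)$. Then
\[
\cH(A)-\cH(B)\le\ln\bigl(A(1)Q(1)\bigr)
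+\nu\bigl(\ln2-\cH(1+x)\bigr)+\tau\ln2+4 .
\]
\end{lem}
\begin{pf}
{\em Step 1: auxiliary polynomials.} For odd $l$ and $l'>\nu l$, put
$\kappa=(2l)^\nu$ and
\[
S=\Bigl(\frac{1+x^l}{1+x}\Bigr)^{\nu},\quad
\bar S=(1+x+\dots+x^{l-1})^\nu,\quad
R=1+\kappa x^{l'}(1+x)^\nu .
\]
The entropy vanishes at a point mass. By continuity we can choose $l$,
and then $l'$, so that
\begin{equation}\label{far}
\nu\,\cH(1+x^l)+\cH(R)\le1 .
\end{equation}
Put $B'=BSR$ and $S_0=(1+x)^\nu\bar S/\kappa$, so that $S_0(1)=1$. For
large $d$ define a real polynomial of degree $d$ by
\[
g=2^{\tau+1}Q(1+x)^\nu+4Mx^{d-l'}(S_0+x^{l'})
+c(1+x)^\nu\sum_{i=0}^{d-\nu}x^i .
\]
Here $c>0$ is chosen to make the last term equal to $M$ at $x=1$. Then
$g(1)\le11\cdot2^\tau M$, and $g(r)\ge4Mr^d$ for $r\ge0$.

Let $G$ stand for $A$ or $B'$. The product of $G$ with each of the three
terms of $g$ is $\succeq0$. This is evident except for $B'$ and the
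middle term. There we use $SR=S+\kappa x^{l'}(1+x^l)^\nu$, together with
$SS_0\succeq0$ and $S+\kappa S_0\succeq0$. Because of the last term, all
coefficients of $Gg$ up to its degree are positive when $d$ is large.

For large $d$ we also have
\begin{equation}\label{dom}
|G(x)\Theta(x)|\le\tfrac12(Gg)(r)\quad(r\le1),\qquad
|G(x)|Mr^d\le\tfrac12(Gg)(r)\quad(r\ge0).
\end{equation}
The first bound follows from $GQ(1+x)^\nu\succeq0$. The second holds
wherever $|G(x)|\le2G(r)$. That is always true for $A$. It is true for
$B'$ when $r^{l'}\ge2^{-\nu}$, since $|S(x)|\le l^\nu(1+r^l)^\nu$. For
the remaining $r$ the factor $r^d$ tends to $0$ uniformly, while
$(Gg)(r)\ge1$. We fix such a $d$.

{\em Step 2: rounding.} We correct the coefficients of $g^k$ one at a
time, in the manner of Fekete and Szeg\H{o}~\cite{FS}. Since
$\Theta(0)=1$, we can successively choose the coefficients of
$\sigma=\sum_{i\le dk}\sigma_ix^i$ in $[-\frac12,\frac12]$ so that the
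Taylor polynomial $e_k$ of degree $dk$ of $g^k+\Theta^k\sigma$ has
integer coefficients.

The error $\eta=e_k-g^k$ is a truncation of $\Theta^k\sigma$, and its
coefficients are at most $(dk+1)M^k$ in modulus. For $r\ge1$ this gives
$|\eta|\le(dk+1)^2(Mr^d)^k$. For $r\le1$, Schwarz's lemma gives
$|\eta-\Theta^k\sigma|\le2(dk+1)^2(Mr^d)^k$. By (\ref{dom}),
\begin{equation}\label{err}
|G(x)^k\eta(x)|\le3(dk+1)^2\,2^{-k}\,(Gg)(r)^k
\qquad\mbox{for all }x .
\end{equation}

{\em Step 3: positivity.} Let $T=\sum_{j=0}^Dc_jx^j$ with all $c_j>0$.
Uniformly for $0\le i\le Dk$, the coefficient of $x^i$ in $T^k$ is at
least
\begin{equation}\label{types}
e^{-o(k)}\inf_{r>0}T(r)^kr^{-i}.
\end{equation}
This is clear for $i=0$ and $i=Dk$. Otherwise choose $r$ so that the
distribution $\pi_j=c_jr^j/T(r)$ has mean $i/k$. Round each $k\pi_j$ down,
and add at most $D+1$ further digits from $\{0,\dots,D\}$. This produces
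integers $k_j=k\pi_j+O(1)$ with $\sum k_j=k$ and $\sum jk_j=i$. By
Stirling's formula, the corresponding multinomial term has logarithm
\[
k\sum_j\pi_j\ln(c_j/\pi_j)+o(k)=k\ln T(r)-i\ln r+o(k).
\]

Apply (\ref{types}) to $T=Gg$, and apply Cauchy's estimate to
(\ref{err}). For large $k$, the integer polynomials $A^ke_k$ and
$B'^ke_k$ then have positive coefficients, and
$(A^ke_k)(1)\le2(Ag)(1)^k$. All factors in the identity
\[
(B'^ke_k)\cdot\bigl(A(1+x)^\nu\bigr)^k
=(A^ke_k)\cdot\bigl(B(1+x^l)^\nu R\bigr)^k
\]
describe distributions. Take entropies, and use $\cH(B'^ke_k)\ge0$,
maximality for $A^ke_k$, and (\ref{far}). Dividing by $k$ and letting
$k\to\infty$ gives
\[
\cH(A)+\nu\cH(1+x)\le\ln\bigl(11\cdot2^\tau MA(1)\bigr)+\cH(B)+1 .
\]
Since $1+\ln11<4$, the lemma follows. \qed
\end{pf}

\subsection{A multiplier that attains the Mahler measure}

We use a theorem of De Angelis~\cite{DA}; see also~\cite{BE}. {\em Let
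$G=\sum_{i=0}^Da_ix^i$ be real, with $a_0,a_1,a_{D-1},a_D>0$ and
$|G(x)|<G(|x|)$ for $x\notin[0,\infty)$. Then all large powers of $G$
have positive coefficients.}

When $G(r)>0$, put $\delta[G](x)=\ln G(r)-\ln|G(x)|$. This is additive on
products. For a real polynomial,
\begin{equation}\label{defect}
\delta[G]\ \ge\ \tfrac12\bigl(1-e^{-2\delta[G]}\bigr)
=\sum_{i<l}\frac{a_ia_lr^{i+l}}{G(r)^2}
\bigl(1-\cos(l-i)\varphi\bigr).
\end{equation}

\begin{lem}\label{Lmult}
Given $n$ and $\varepsilon>0$, there are an integer $C$ and a number
$\Lambda$ with the following property. Let $0=d_1<d_2<\dots<d_n$ be
integers with $d_{j+1}\ge\Lambda d_j$. Put $b(x)=\sum_jx^{d_j}$ and
$f(x)=b(x^2)$. Then there is a real polynomial $Q$ such that
\[
Q(0)=1,\qquad \max_{|x|\le1}|Q|\le C,\qquad
\ln(nQ(1))\le m_n+\varepsilon,
\]
and $(fQ)^k,(b^CQ)^k\succeq0$ for all large $k$.
\end{lem}
\begin{pf}
It suffices to obtain the bound $m_n+O(\varepsilon)$, with a constant
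depending only on $n$. Put $y_j=e^{i\theta_j}$ with $\theta_1=0$, and
expand
\[
\omega(\theta)=\tfrac12\ln\bigl(|y_1+\dots+y_n|^2+\varepsilon_0\bigr)
=\sum_{k\in\mathbb Z^{n-1}}c_k\cos k\cdot\theta,\qquad c_k=c_{-k}.
\]
Choose $\varepsilon_0>0$ so that $c_0\le m_n+\varepsilon$. Since $\omega$
is smooth, there is $k_0$ with
$8\sum_{|k|>k_0}|c_k||k|^2\le\varepsilon$.

{\em Step 1: infinitely separated scales.} Fix $j\ge2$ and
$\rho\in[0,1]$. Let $\rho_i^0$ equal $1$ for $i<j$, $\rho$ for $i=j$, and
$0$ for $i>j$. Put
\[
R_k^0=\prod_i(\rho_i^0)^{|k_i|},\qquad
f^0(\theta)=\sum_i\rho^0_iy_i .
\]
We claim that
\begin{equation}\label{model}
\ln f^0(0)-\ln|f^0(\theta)|\ \ge\
T^0:=\sum_kc_kR_k^0(1-\cos k\cdot\theta).
\end{equation}
Equivalently,
$\mathcal V(\theta)=\sum c_kR_k^0\cos k\cdot\theta-\ln|f^0(\theta)|$ is
smallest at $\theta=0$. By continuity we may take $\rho<1$.

Average $\frac12\ln(|v+y_{j+1}+\dots+y_n|^2+\varepsilon_0)$ over
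$y_{j+1},\dots,y_n$, and write the result as $\ln|v|+\psi(|v|)$. The
average is radial and subharmonic in $v$, so $\psi$ is convex in
$\ln|v|$. It tends to $0$ at infinity and is therefore nonincreasing. Let
$\zeta=y_1+\dots+y_{j-1}$, and let $Y$ be distributed on the unit circle
by the Poisson kernel at $\rho y_j$. Then
\[
\mathcal V(\theta)=\mathbb E\,\psi(|\zeta+Y|)
+\bigl(\mathbb E\ln|\zeta+Y|-\ln|\zeta+\rho y_j|\bigr).
\]
The bracket is nonnegative by subharmonicity. It vanishes at $\theta=0$,
where $\zeta=j-1\ge1$.

In the first term, rotate so that $\zeta\ge0$. The function
$\psi(|\zeta+e^{i\alpha}|)$ is nondecreasing in $|\alpha|\le\pi$, and the
Poisson kernel decreases away from its centre. By rearrangement, the
expectation is smallest when the centre is $\alpha=0$. If $j=2$, then
$\zeta=1$ and we are done. If $j\ge3$, replacing $\zeta$ by $j-1$ cannot
decrease $|\zeta+e^{i\alpha}|$, since
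$(j-1-\zeta)(j-1+\zeta+2\cos\alpha)\ge0$. This proves (\ref{model}).

{\em Step 2: finite separation.} Let $r\le1$, and put $\rho_i=r^{2d_i}$,
$\theta_i=2d_i\varphi$ and
\[
R_k=r^{2|k\cdot d|},\qquad
\Sigma=\sum_ir^{d_i}(1-\cos d_i\varphi).
\]
For $k\ne0$, let $i=i(k)$ be the index of its last nonzero entry. The
Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\sqrt{\rho_i}\,(1-\cos k\cdot\theta)\le4|k|^2\Sigma .
\end{equation}

Let $j$ be the first index with $\rho_j<\exp(-\Lambda^{-1/2})$, or $j=n$
if there is none. Then $\rho_i<\exp(-\Lambda^{1/2})$ for $i>j$. Apply
Step~1 with this $j$ and $\rho=\rho_j$. Below, $o(1)$ refers to
$\Lambda\to\infty$ and is uniform in $x$ and $d$.

For $0<|k|\le k_0$ we have $|k\cdot d|=d_i(|k_i|+o(1))$. Considering
$i<j$, $i=j$ and $i>j$ separately, we obtain
\[
R_k\le\sqrt{\rho_i},\qquad |R_k-R_k^0|\le o(1)\sqrt{\rho_i}.
\]
Also $R_k^0\le2\sqrt{\rho_i}$ for all $k\ne0$. Put
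$\ell_0(x)=-\sum_{0<|k|\le k_0}c_kx^{2|k\cdot d|}$. By (\ref{CS}),
\begin{equation}\label{ell}
\delta[e^{\ell_0}]\ge-T^0-(\varepsilon+o(1))\Sigma,\qquad
\delta[e^{\ell_0}]\ge-4\Sigma\sum_k|c_k||k|^2 .
\end{equation}

Now compare the sum in (\ref{defect}) for $f$ with the corresponding sum
for $f^0$. For $i<l$, the coefficients of $1-\cos(\theta_l-\theta_i)$
differ by $o(1)\sqrt{\rho_l}$. Hence (\ref{model}) and (\ref{CS}) give
$e^{-2\delta[f]}\le e^{-2T^0}+o(1)\Sigma$. As $T^0$ is bounded, it
follows that $\delta[f]\ge T^0-o(1)\Sigma$. Furthermore, (\ref{defect})
gives $\delta[b]\ge\Sigma/n^2$.

Put $\ell=\ell_0+2\varepsilon\sum_{i\ge2}x^{d_i}+\varepsilon x$. For
$\Lambda$ and $C$ large in terms of $n$ and $\varepsilon$, these bounds
and (\ref{ell}) yield
\begin{equation}\label{disc}
\delta[Ge^\ell]\ge\varepsilon r(1-\cos\varphi)
\qquad(r\le1,\ G=f\mbox{ or }b^C).
\end{equation}
We have $\ell(0)=0$, and $\ell$ is bounded in the disc independently of
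$d$. Since $\omega(0)\ge\ln n$, we also have
$\ln n+\ell(1)\le m_n+O(\varepsilon)$.

{\em Step 3: passage to a polynomial.} Substitute $\ell$ into a Taylor
polynomial of the exponential of high even degree. The result $Q_0$ is
positive on $\RR$. In the disc it equals $e^{\ell+\eta}$, where
$\eta=\sum_{i\ge1}\eta_ix^i$ and $\sum i^2|\eta_i|\le\varepsilon/2$. So
(\ref{disc}) holds for $GQ_0$ with $\varepsilon/2$ in place of
$\varepsilon$.

The sum in (\ref{defect}), divided by $r(1-\cos\varphi)$, is continuous.
Hence $\delta[GQ_0]\ge cr(1-\cos\varphi)$ for $r\le r_1$, with some $c>0$
and $r_1>1$. For $r\ge r_1$, (\ref{defect}) gives
$\delta[GQ_0]\ge-C'(1-\cos\varphi)/r$ for some $C'>0$.

Put $Q_1=1+\sigma x^l(1+x)$ with $\sigma>0$. Then $\delta[Q_1]\ge0$
everywhere, and $\delta[Q_1]\ge(1-\cos\varphi)/(9r)$ when $r\ge1$ and
$\sigma r^l\ge1$. Choose an integer $\mu>9C'$, then $\sigma$ with
$(1+2\sigma)^\mu\le e^\varepsilon$, and then $l\ge1$ with
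$\sigma r_1^l\ge1$. For $Q=Q_0Q_1^\mu$ we obtain
\[
\delta[GQ]\ge c'\min(r,1/r)(1-\cos\varphi)
\]
in the whole plane, with $c'>0$. Letting $r\to0$ and $r\to\infty$ shows
that the second and the second-last coefficients of $GQ$ are positive.
De Angelis' theorem now applies. The bounds on $Q$ in the disc follow
from those on $\ell$, after increasing $C$. \qed
\end{pf}

\subsection{Proof of Theorem~\ref{T2}}

Take $C,\Lambda,b,f,Q$ from Lemma~\ref{Lmult}. Since
$(fQ)^k\succeq0$, we have $nQ(1)\ge1$. Choose an integer $\nu_0$,
depending only on $n$ and $\varepsilon$, such that
\[
C\,|1+x|^{\nu_0}|1-x|^\varepsilon\le2^{\nu_0}/n\qquad(|x|\le1).
\]
Apply Lemma~\ref{Lreal} to $f^k$, $b^{Ck}$ and $Q^k$, with $\nu=\nu_0k$
and $\tau=\varepsilon k$. Dividing by $k$ and letting $k\to\infty$ gives
\[
\cH(f)-C\,\cH(b)\le m_n+2\varepsilon+\nu_0\bigl(\ln2-\cH(1+x)\bigr).
\]
Given $\cP$ as in the theorem, take $d_2=\lceil\lambda_2/t\rceil$ and
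$d_{j+1}=\lceil d_j\lambda_{j+1}/\lambda_j\rceil$, and let $t\to0$. The
distributions described by $b$, $f$ and $1+x$ tend to $\cP$, $\cP^{(2)}$
and $\{\frac12,\frac12\}$ respectively. Continuity gives (\ref{hidden})
with $2\varepsilon$ in place of $\varepsilon$. \qed

\section{MaxEnt distributions for Khinchin entropies}

Abe~\cite{Abe} showed how to fit a trace-form entropy to a given
distribution, but such entropies are in general not composable. We now
show that, for one spectrum at low energies, composability costs very
little. Let $E_1<\dots<E_n$, and let $\langle E\rangle_r$ be the mean
energy under $\cP^{(r)}$. The usual choices are $r=1$ and $r=q$.

Let $\Omega_n$ be the set of $\cP\in U_n$ for which $Z_\cP$ has a zero in
$\HH$. It is open and invariant under taking escorts. By (\ref{three}) it
contains every generic distribution.

\begin{thm}\label{T3}
Let $n\ge3$ and $r>0$, and let $J\subset(E_1,\frac12(E_1+E_2))$ be
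compact. Let $\cP_U\in\Omega_n$ depend continuously on $U\in J$, have
decreasing entries, and satisfy $\langle E\rangle_r=U$. Then there is
$\eta>0$ with the following property. For every continuous strictly
increasing $\sigma:J\to(0,\eta]$ there is a Khinchin entropy whose
maximum under the constraint $\langle E\rangle_r=U$ equals $\sigma(U)$
and is attained only at $\cP_U$, for all $U\in J$.
\end{thm}
\begin{pf}
Passing to escorts, we may assume $r=1$. By compactness we can choose
$a<1$ and $\chi$ as in Section~4.1, with $s=1$, so that
$\eta=\min_UN(\cP_U)$ is positive. Then $L_s+N\le L_a$ for all $s\ge1$.
On the compact set where $\langle E\rangle_1\in J$ we have $p_1>\frac12$.
So we can fix $s\ge1$ such that $L_s<\min\sigma$ there.

Extend $\sigma$ to a continuous nondecreasing function on $\RR$. On the
set of nonincreasing distributions choose a continuous $\kappa$ with
values in $[0,1]$ and compact support in $\Omega_n$, equal to $1$ exactly
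at the points $\cP_U$. Put
\[
\psi=\kappa\,\min\bigl\{N,\ (\sigma(\langle E\rangle_1)-L_s)_+\bigr\},
\]
and extend it symmetrically. Proposition~\ref{Pext} gives a Khinchin
entropy $\cH=L_s+h$ with $h=\psi$ on $\Delta_n$. It satisfies
$\cH(\cP_U)=\sigma(U)$.

Let $\cP$ have energy $U\in J$. Its nonincreasing rearrangement $\cP'$
has energy $U'\le U$, with equality only if $\cP'=\cP$. Hence
\[
\cH(\cP)\le L_s(\cP)+\kappa(\cP')\bigl(\sigma(U)-L_s(\cP)\bigr)
\le\sigma(U).
\]
Equality forces $\cP'=\cP_{U'}$ with $U'\in J$ and
$\sigma(U')=\sigma(U)$. Thus $\cP=\cP_U$. \qed
\end{pf}

\subsection{Thermodynamic stability}

In~\cite{JA}, stability means that the maximal value of $\mathcal D$ is
concave in the energy. If $J$ is an interval, then in Theorem~\ref{T3}
this value can be any sufficiently small positive, continuous, strictly
increasing function. For the given spectrum and range of energies,
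stability can therefore be imposed or violated without changing the
equilibrium distributions. We make no claim about stability for other
spectra.

\section{Conclusions}

Khinchin's first three axioms, with nonnegativity and $q$-additivity for
independent systems, leave a whole function free on the generic
distributions with $n\ge3$ outcomes. They also limit its size. In
additive form, the largest oscillation that is available on every compact
generic set is bounded exactly by the Mahler measure $m_n$. At low
energies and for a fixed spectrum, these axioms admit almost any
decreasing equilibrium law. A physical case for the hybrid entropy, or
for any rival, must therefore rest on further principles.

The results have three limits. The entropies we construct are only shown
to be continuous. The constant $m_n$ is optimal uniformly over compact
generic sets, and we have not determined the optimal constant near a
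given distribution. Finally, Theorem~\ref{T3} covers only energies below
$\frac12(E_1+E_2)$.

\end{document}
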